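# Swap regret in self-play: a superpolynomial lower bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning in games; Swap regret; Correlated equilibrium; Sparse equilibria

**Abstract.** Two players with $n$ actions each can learn an $\varepsilon$-coarse correlated equilibrium in $O(\log n/\varepsilon^2)$ rounds. We prove that, under the Exponential Time Hypothesis for PPAD, no efficient dynamics learns an $\varepsilon$-correlated equilibrium in $\mathrm{poly}(\log n,1/\varepsilon)$ rounds. For every $\delta>0$, more than $2^{(\log 1/\varepsilon)^{2-\delta}}$ rounds are needed in the worst case, even if the players know the game and are controlled by one algorithm.

## 1. Introduction and motivation

Correlated equilibrium was introduced by Aumann [6] and later found to be the outcome of simple learning rules [9,14,15]. If the players of a repeated game keep their *swap regret* small, their average play is an approximate correlated equilibrium. We ask how many rounds efficient players need for this.

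With $n$ actions and accuracy $\varepsilon$, two bounds are available: $\tilde O(n/\varepsilon^2)$ rounds, by Blum and Mansour [9], and $(\log n/\varepsilon)^{O(1/\varepsilon)}$ rounds, by Dagan, Daskalakis, Fishelson and Golowich [11] and Peng and Rubinstein [19]. The last two papers also rule out $\mathrm{poly}(\log n,1/\varepsilon)$ rounds against an adversary. However, players who follow a common algorithm can beat adversarial lower bounds [3]. Anagnostides, Kalavasis, Sandholm and Zampetakis [5] therefore asked whether these guarantees are tight for learning in games.

Foster, Golowich and Kakade [13] observed that $T$ rounds of play produce a mixture of $T$ product distributions, so that hardness of such *sparse* equilibria limits all efficient dynamics. This gave lower bounds for Markov games [13] and three-player extensive-form games [5,20]. For normal-form games, Anagnostides, Kalavasis and Sandholm [4] proved lower bounds within a sum-of-squares framework, and a recent preprint [25] takes up the complexity of sparse equilibria, starting from mixtures of a constant number of products. To our knowledge, no earlier result excludes efficient dynamics that need only $\mathrm{poly}(\log n,1/\varepsilon)$ rounds.

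Main results, under the Exponential Time Hypothesis for PPAD and for two players: an $\varepsilon$-correlated equilibrium with $2^{(\log 1/\varepsilon)^{2-\delta}}$ components cannot be found efficiently (Theorem 4.4); no efficient dynamics has swap regret $\mathrm{polylog}(n)\,T^{1-c}$ for any $c>0$ (Corollary 4.5). This settles whether a polynomial rate is possible. It does not show that the exponential dependence on $1/\varepsilon$ in [11,19] is necessary.

Our players forecast each other's forecasts, as in the imitation games of [17,21]. In a correlated equilibrium they must then nearly agree, much as in Aumann's agreement theorem [7]. A weak drift towards a hard fixed point keeps the agreed value random. We stack $H$ such games at different scales, which forces $\Omega(H)$ shared random bits. We then let play continue only if the players name the same short summary of these bits, so that the same scales can be used again. After $L$ stages the number of components is exponential in $LH$, while $\log(1/\varepsilon)$ is only about $L+H$.

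## 2. Background

For regret minimization we refer to Cesa-Bianchi and Lugosi [10], and for PPAD to Daskalakis, Goldberg and Papadimitriou [12]. Games have two players and are given by explicit rational payoff matrices with entries in $[-1,1]$. Distances and Lipschitz constants refer to the maximum norm $\|\cdot\|$. We write $\log$ for the binary logarithm and $\mathrm{Ent}$ for Shannon entropy in nats.

**Definition 2.1.** A distribution $\mu$ over pairs of actions is an *$\varepsilon$-correlated equilibrium* if neither player gains more than $\varepsilon$ in expectation by applying a function to their own action. It is *$T$-sparse* if it is given as a mixture, with arbitrary weights, of at most $T$ product distributions.

If the players use mixed strategies $x_t,y_t$ in round $t$, they both have swap regret at most $\varepsilon T$ exactly when $\frac1T\sum_{t\le T}x_t\otimes y_t$ is an $\varepsilon$-correlated equilibrium.

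An instance of End-of-Line consists of Boolean circuits $S,P:\{0,1\}^d\to\{0,1\}^d$ with $P(0)=0\ne S(0)$. A solution is a string $u$ with $P(S(u))\ne u$ or $S(P(u))\ne u\ne0$. The *Exponential Time Hypothesis (ETH) for PPAD* [8,22] states that instances of total circuit size $N_0$ require time $2^{\tilde\Omega(N_0)}$. Our reduction is deterministic, so the randomized form of the hypothesis gives the same conclusions for randomized algorithms. We always assume that $N_0$ is large.

### 2.1. Fixed points

We need a fixed point problem with only linearly many variables. The construction follows the path embeddings of Hirsch, Papadimitriou and Vavasis [16] and Rubinstein [22]. We include it because its size matters.

**Theorem 2.2.** *From an End-of-Line instance of size $N_0$, one can construct in polynomial time a map $v:\mathbb R^N\to[-1,1]^N$, where $N=\Theta(N_0)$ is a power of $4$, such that:*

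1. *each $v_i$ depends on $O(1)$ coordinates and is computable in polynomial time;*
2. *$v$ is $N^3$-Lipschitz, and $x_iv_i(x)\le O(1)$ for all $x$ and $i$;*
3. *any $x$ with $\|v(x)\|<1$ yields a solution in polynomial time.*

**Proof.** Extend $S$ and $P$ to $[0,1]^d$ by reading their gates as $\min$, $\max$ and $x\mapsto1-x$. Let $[t]_a^b$ be $(t-a)/(b-a)$ truncated to $[0,1]$, and let $\partial(x)$ be the distance from $x$ to $\{0,1\}^d$. For $x,y\in[0,1]^d$ and a complex number $\zeta\in[-2,2]^2$, define

$$
\begin{aligned}
&u=[x]_{1/3}^{2/3},\qquad u'=[y]_{1/3}^{2/3},\qquad t=[\operatorname{Im}\zeta]_{-0.1}^{0.1},\qquad \alpha=[-\operatorname{Re}\zeta]_{-0.1}^{0.1},\\
&G=(1-\alpha)\big(u,\ (1-t)u+tS(u)\big)+\alpha\big((1-t)u'+tP(u'),\ u'\big),\\
&b=\max\big([\operatorname{Re}\zeta]_{-0.2}^{-0.1}\,\partial(x),\ [-\operatorname{Re}\zeta]_{-0.2}^{-0.1}\,\partial(y)\big),\\
&D=100\max\big(|1-|\zeta|^2|,\ \|G-(x,y)\|,\ b\big),\\
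&\chi=\big(1-[\|(x,y)\|]_{1/4}^{1/3}\big)\big(1-[\operatorname{Re}\zeta]_{0.3}^{0.4}\big),\\
&A=1-[D]_1^2+[D]_1^2\,(1-[D]_3^4)(2\chi t-1),\qquad C=[D]_2^3,\\
&w=A\,\mathrm i\zeta+(1-C)(1-|\zeta|^2)\zeta-C(1+\zeta)/4 .
\end{aligned}
$$

One turn of $\zeta$ around the unit circle advances the registers $x,y$ by one vertex, and $D$ measures the distance from this motion. Put $F(\zeta,x,y)=(\zeta+w/2,(1-C)G)$. This maps the domain into itself: if $D\ge4$ then $\zeta$ moves towards $-1$, and otherwise $|\zeta|<1.02$ and $|w|<1.6$. The tangential and radial components of $w$ are

$$
\begin{aligned}
\langle w,\mathrm i\zeta\rangle&=A|\zeta|^2+C\operatorname{Im}\zeta/4,\\
\langle w,\zeta\rangle&=(1-C)(1-|\zeta|^2)|\zeta|^2-C(\operatorname{Re}\zeta+|\zeta|^2)/4 .
\end{aligned}
$$

Take a point that $F$ moves by $O(1/N_0)$, and write $\doteq$ for equality up to $O(1/N_0)$. Both components are then $\doteq0$. Note that $D$ is $O(1)$-Lipschitz and vanishes at $(-1,0,0)$.

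*Suppose $D\ge3$.* Then $C=1$ and $(x,y)\doteq0$. If $D\ge4$, then $\zeta\doteq-1$. Otherwise the radial equation gives $\operatorname{Re}\zeta<-0.9$, so $\chi=1$ and $A\operatorname{Im}\zeta\ge0$. The tangential equation gives $\operatorname{Im}\zeta\doteq0$, and again $\zeta\doteq-1$. In both cases $D\doteq0$, a contradiction.

*Suppose $2\le D\le3$.* Then $A=2\chi t-1$, and the tangential equation excludes $A=-1$. Hence $\chi t>0$, which gives $u=u'=0$, $\operatorname{Re}\zeta<0.4$ and $\operatorname{Im}\zeta>-0.1$. If $\operatorname{Re}\zeta\ge0.1$, then $G=(0,S(0))$, which is too far from $(x,y)$. So $\operatorname{Re}\zeta<0.1$, whence $\|x\|,\|y\|\le0.03$ and $\chi=1$. The tangential equation now gives $\operatorname{Im}\zeta\doteq0$. Thus $\alpha=1$, $G=0$ and $(x,y)\doteq0$. With $\rho=|\zeta|$, the radial equation reads
$$(1-\rho)\big((1-C)(1+\rho)\rho^2+C\rho/4\big)\doteq0 .$$
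So $\zeta\doteq-1$ and $D\doteq0$, again a contradiction.

*Hence $D<2$.* Then $C=0$, so $G\doteq(x,y)$, $|\zeta|\doteq1$ and $A\doteq0$. The last relation forces $D>1$, so $0.01<b<0.02$.

If $\operatorname{Re}\zeta\ge0.1$, then $u$ is Boolean and $x\doteq u$. The register $y$ contributes to $b$ only if $\operatorname{Re}\zeta<0.2$, in which case $t\in\{0,1\}$ and $\partial(y)\doteq0$. This gives $b\doteq0$, which is impossible. The case $\operatorname{Re}\zeta\le-0.1$ is symmetric.

Therefore $|\operatorname{Re}\zeta|<0.1$, $t\in\{0,1\}$, and $u,u'$ are Boolean and within $0.02$ of $x,y$. If $t=0$, then $x\doteq y$, $u=u'$ and $b\doteq0$. So $t=1$ and
$$x\doteq(1-\alpha)u+\alpha P(u'),\qquad y\doteq(1-\alpha)S(u)+\alpha u'.$$
We get $P(u')=u$ if $\alpha\ge1/2$, and $S(u)=u'$ if $\alpha\le1/2$. The two equalities cannot both hold, as $b>0.01$. So $u$ or $u'$ is a solution, unless $u=u'=0$. In that case $\chi t=1$ and $A=1$, which is excluded.

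Finally, $F$ has a circuit with $O(N_0)$ gates, each of bounded fan-in, range and Lipschitz constant. On each path, all but $O(1)$ gates are $1$-Lipschitz. Introduce a variable for every input and gate. Its *rule* $F_i$ is the corresponding output of $F$, for an input, and the gate's operation, for a gate. Arguments are first truncated to their ranges. Pad with variables whose rule is $0$, and let $v_i(x)$ be $N^2(F_i(x)-x_i)$ truncated to $[-1,1]$. Items 1 and 2 are immediate. If $\|v(x)\|<1$, every rule holds within $N^{-2}$, so $F$ moves the truncated inputs by $O(1/N)$. This gives item 3. □

### 2.2. Fingerprints

Write $N=m^2$ and $m=2^k$. Fix an integer $\nu\ge3$ and set

$$
R=2^{k^2},\quad H=k^\nu,\quad T=2^{H^2},\quad L=240H+1,\quad B=N^2,\quad \gamma_\ell=R^{\ell-H-1}\ \ (1\le\ell\le H).
$$

We write $f\lesssim g$ for $f\le N^{O(1)}g$. Note that $R$ exceeds every polynomial in $N$.

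Choose a prime $p\in[4k,8k]$ and a family of vectors $g_w\in\{-1,1\}^m$, indexed by $w\in\{0,1\}^p$, whose coordinates are unbiased and 4-wise independent [1]. Let $W_0$ be the indexed family $(g_w/m)_w$. The Paley–Zygmund inequality gives, for every $x\in\mathbb R^m$,

$$
\Pr_{\alpha\in W_0}\big[\,|\langle\alpha,x\rangle|\ge\|x\|/(2m)\,\big]\ge3/16. \tag{1}
$$

We want to recognise a point near a list of $T$ points from a few such projections, chosen with far fewer than $\log T$ random bits. We adapt the lossless condenser of Ta-Shma, Umans and Zuckerman [23], which builds on [18,24], to real vectors with noise.

**Theorem 2.3.** *There is a set of $2^{O(Hk^4)}$ seeds, each naming $k^{O(1)}$ members of $W_0$, with the following property. Let $h_y(x)$ list the inner products of $x$ with the vectors named by the seed $y$. For every nonempty $\mathcal P\subseteq[-B,B]^m$ with at most $T$ points, there are $N^{O(1)}$-Lipschitz maps $D_y$ into $[-B,B]^m$ such that, for every $x\in[-B,B]^m$,*
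$$\mathbb E_y\|D_y(h_y(x))-x\|^2\lesssim\operatorname{dist}(x,\mathcal P)^2+\gamma_1 .$$
*They are computable from $\mathcal P$ in time polynomial in $2^{k^{O(1)}}$ and the input length.*

**Proof.** Let $r=256\log T$. Take the graphs $\Gamma_1,\dots,\Gamma_r\subseteq\mathbb F_p^2$ of distinct polynomials of degree at most $2\nu$. For a bit string $\sigma$ indexed by $\mathbb F_p^2$, let $\alpha_i(\sigma)$ be the member of $W_0$ indexed by the restriction of $\sigma$ to $\Gamma_i$.

A *fibre* consists of an index $i$ and all strings with prescribed values outside $\Gamma_i$. It names the vectors $\alpha_e(\sigma)$ with $e<i$ and $\sigma$ in the fibre. Two graphs share at most $2\nu$ points, so it names at most $4^\nu r$ vectors. A seed is a sequence of $u=Hk^2$ fibres, and names every vector they name.

Fix a scale $\delta>0$. For $x\in\mathcal P$, define
$$\mathcal P_i(x,\sigma)=\{x'\in\mathcal P:\ |\langle\alpha_e(\sigma),x-x'\rangle|\le(r-i)\delta\ \text{ for all }e\le i\}.$$
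These sets decrease with $i$ and contain $x$. Call $x$ *stable* at $(i,\sigma)$ if $|\mathcal P_i(x,\sigma)|>|\mathcal P_{i-1}(x,\sigma)|/2$. For each $\sigma$, at most $\log T$ indices are unstable. Call a fibre *good* for $x$ if $x$ is stable on at least $15/16$ of it. By Markov's inequality, a random fibre is bad with probability at most $1/16$. Thus more than half of a seed's fibres are good, except with probability $2^u16^{-u/2}=\gamma_1$.

Suppose that a fibre of $y$, with index $i$, is good for both $x$ and $x'$, and that $\|h_y(x-x')\|\le\delta$. By (1), it contains a string $\sigma$ at which both points are stable and $|\langle\alpha_i(\sigma),x-x'\rangle|\ge\|x-x'\|/(2m)$. Both $\mathcal P_i(x,\sigma)$ and $\mathcal P_i(x',\sigma)$ lie in $\mathcal P_{i-1}(x,\sigma)\cap\mathcal P_{i-1}(x',\sigma)$. If they were disjoint, the smaller would violate stability. So they intersect, which gives $\|x-x'\|\le4mr\delta$.

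Use the scales $\gamma_1,2\gamma_1,4\gamma_1,\dots$, up to the first one above $2B$. Say that $x\in\mathcal P$ *suits* $y$ if, at each scale, more than half of the fibres of $y$ are good for $x$. This fails with probability $\lesssim\gamma_1$. Two points that suit $y$ share a good fibre at each scale, so
$$\|x-x'\|\le8mr\big(\|h_y(x-x')\|+\gamma_1\big).$$
Define the $i$th coordinate of $D_y(z)$ as the minimum of $x_i+8mr\|z-h_y(x)\|$ over the points $x$ that suit $y$, truncated to $[-B,B]$. If there are none, put $D_y=0$. This map is $8mr$-Lipschitz and recovers each suiting point within $8mr\gamma_1$. The claim follows for $x\in\mathcal P$, and then for all $x$ because $D_y\circ h_y$ is $8mr$-Lipschitz. □

## 3. Mutual forecasting

We regard a point of $\mathbb R^N$ as an $m\times m$ matrix. An action cannot specify a whole matrix, since the game would then be too large to contradict the hypothesis. Instead, one player reports a few columns and the other a few rows, and these are compared where they cross. This is the idea of Ambainis' equality protocol [2].

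### 3.1. The game

Let $W$ consist of $W_0$ and the standard basis $e_1,\dots,e_m$. An *entry* is a pair $f=(\alpha,\beta)\in W^2$, and its value in a matrix $X$ is $X(f)=\alpha^\top X\beta$. There are $q=|W|^2\lesssim1$ entries, and $|X(f)|\le\|X\|$. We identify the entries $(e_i,e_{i'})$ with the coordinates of $\mathbb R^N$.

A *line* is a row $\{\alpha\}\times W$ or a column $W\times\{\beta\}$. For a line $\lambda$, write $X[\lambda]\in\mathbb R^m$ for $\alpha^\top X$ or $X\beta$, respectively.

A *question* consists of a seed and an entry, called its *position*. Let $M$ be the number of questions, and put
$$\omega=(MR^L)^{-10},\qquad\varepsilon=\omega^6 .$$
A *port* is a pair $j=(f,o)$ with $f\in W_0^2$ and $o\in\{0,\dots,N-1\}$. It summarises a matrix by
$$\operatorname{cell}(j,X)=\lfloor N^5X(f)+o/N\rfloor .$$

A player with a given question *holds* the row and the column through its position. Player 1 also holds the columns named by the seed, and player 2 the rows named by the seed. The player's *view* consists of:

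- the entries of the lines held;
- the entry of the player's port;
- if the position is a coordinate $\iota$, the coordinates on which $v_\iota$ depends.

Every entry in a view is a linear combination, with coefficients of total absolute value at most $1$, of the same $mk^{O(1)}$ entries. Hence each view has a *net* of $2^{mk^{O(1)}}$ matrices in $[-B,B]^N$ which approximates every matrix in this box within $\omega^2$ on the view. We obtain it by solving one linear program for each cell of a grid on those entries.

A *move* consists of a port, a question, a guess of the opponent's port, a guess of the opponent's question, $H$ *reports* $X_1,\dots,X_H$ from the net, and a *label* $c\in\{-N^7,\dots,N^7\}^H$. There are at most $N^{8H}$ labels. The *signature* of a move is $\operatorname{sig}=(\operatorname{cell}(j,X_\ell))_{\ell\le H}$.

Primes denote the data of player 2. Given two moves, let $\Phi(X)=\sum_fX(f)^2$, summed over the entries in both views. If both positions equal the same coordinate $\iota$, let $V_\ell\in\mathbb R^N$ be $q^2v_\iota(X'_\ell)$ at $\iota$ and zero elsewhere. Otherwise let $V_\ell=0$. Each player receives four scores.

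- $U_1$ is the indicator of guessing the opponent's port, minus the indicator that the opponent guesses one's own.
- $U_2$ is $-1$ if the ports are equal and one's label differs from the opponent's signature, and $0$ otherwise.
- $U_3$ is defined like $U_1$, for questions.
- $U_4$ is $-\frac12\sum_\ell\Phi(X_\ell-X'_\ell)$. Player 1 also receives the *drift* $\sum_\ell\gamma_\ell\langle V_\ell,X_\ell\rangle$ as part of $U_4$.

The scores $U_1,U_3$ are generalized matching pennies, as in [12]. Note that $|U_4|\lesssim1$, so $|U_4|\le R$.

An *action* is a sequence of $L$ moves, one for each *stage*. Stage $s$ is *active* if the two actions have the same ports and labels at all earlier stages. A player's payoff is
$$\sum_{s\text{ active}}\big(R^{-2s}U_1+R^{-2s-1}U_2+\omega U_3+\omega^2U_4\big),$$
where the scores in the $s$th term are those of the $s$th moves. Payoffs lie in $[-1,1]$. Each player has at most $n$ actions, where

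$$
\log n=\sqrt N\,k^{O(1)},\qquad k^2\le\log(1/\varepsilon)=O(k^{\nu+4}), \tag{2}
$$

and the game can be constructed in time polynomial in $n$.

### 3.2. Channels

Fix a $T$-sparse $\varepsilon$-correlated equilibrium $\mu$. A *channel* $C$ is a sequence of at most $L$ port–label pairs. An action *follows* $C$ if its port–label pairs begin with $C$. Let $\mu(C)$ be the probability that both actions follow $C$, and let $\mu_C$ be $\mu$ conditioned on this event. Conditioning on a product set preserves $T$-sparsity.

The regret of an action $a$ of player 1 is $\max_{\tilde a}\sum_b\mu(a,b)(u_1(\tilde a,b)-u_1(a,b))\ge0$, where $u_1$ is that player's payoff, and likewise for player 2. Let $e(C)$ be the total regret of the actions of both players that follow $C$. The empty channel has $e(C)\le2\varepsilon$. Call $C$ *sound* if its length is below $L$, $\mu(C)>0$ and $e(C)\le\omega^5\mu(C)$.

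Until Section 4.2, fix a sound channel $C$ of length $s-1$. All ports, questions, reports and labels refer to stage $s$ of the actions $a$ and $b$. Changing the $s$th move of an action that follows $C$ affects its payoff only against actions that follow $C$. Thus, for any such deviations, deterministic or random, the two players' expected gains under $\mu_C$ sum to at most $\omega^5$.

**Theorem 3.1.** *The following hold, also with the players exchanged. Distances between laws are in total variation.*

1. *Under $\mu_C$, the law of $(a,j')$ is at distance $\lesssim1/R$ from the law in which $j'$ is uniform and independent of $a$.*
2. *$\mu_C(j=j',\,c\ne\operatorname{sig}')\le\mu_C(j=j',\,\operatorname{sig}\ne\operatorname{sig}')+5/R$.*
3. *There is a law $\mu^*$ under which each question is uniform and independent of the opponent's action. For each pair of questions, its probabilities under $\mu_C$ and $\mu^*$ agree within a factor $1\pm\sqrt\omega$, and the two conditional laws are at distance at most $\sqrt\omega$.*

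**Proof.** Let $J\lesssim1$ be the number of ports. Each player may choose a fresh uniform port, with arbitrary reports, and guess the opponent's most likely port. For player 1, the expected score $U_1$ then becomes
$$\eta=\mathbb E_a\max_{j'}\mu_C(j'\mid a)-1/J\ge0,$$
and for player 2 it becomes the analogous $\eta'$. The original scores $U_1$ sum to zero, and the rest of each payoff changes by at most $4R^{-2s-1}$. Hence $\eta+\eta'\le9/R$. The distance in item 1 is at most $J\eta$.

For item 2, let the player replace their label by their own signature. Apart from $U_2$, this affects only later stages, and by at most $4R^{-2s-2}$.

For questions, the argument of item 1 affects only $U_3$ and $U_4$, and gives distance $O(MR\omega)$. So every pair of questions has probability $M^{-2}(1+O(M^3R\omega))$. Given that pair, the law of each action is within $O(M^3R\omega)$ of its law given its own question alone. A joint law can be corrected to have prescribed marginals at a cost of at most the sum of the two marginal distances. Make this correction for every pair of questions, and draw the pair uniformly. This defines $\mu^*$. □

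### 3.3. Agreement

Expectations now refer to $\mu^*$. For quantities of size $\lesssim1$, passing between $\mu^*$ and $\mu_C$ costs $\lesssim\sqrt\omega\le\gamma_1/R$, even after conditioning on questions.

**Theorem 3.2.** *For every level $\ell$ and all functions $Z(a),Z'(b)$ with values in $[-B,B]^N$,*

$$
\tfrac12\mathbb E\,\Phi(X_\ell-X'_\ell)+\gamma_\ell\,\mathbb E\langle V_\ell,Z-X_\ell\rangle\le\tfrac12\mathbb E\,\Phi(Z-Z')+N^{O(1)}\sqrt\omega . \tag{3}
$$

*In particular, $\mathbb E\,\Phi(X_\ell-X'_\ell)\lesssim\gamma_\ell$.*

**Proof.** Let player 1 replace $X_\ell$ by a net point approximating $(1-\omega)X_\ell+\omega Z$. Consider also the corresponding deviation of player 2 towards $Z'$. A player's own reports enter that player's payoff only through $U_4$. Writing $\Phi(\cdot,\cdot)$ for the bilinear form of $\Phi$, the two gains sum to
$$\omega^3\big(\Phi(X_\ell-X'_\ell)-\Phi(X_\ell-X'_\ell,\,Z-Z')+\gamma_\ell\langle V_\ell,Z-X_\ell\rangle\big),$$
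up to an error $\lesssim\omega^4$. Their expectation under $\mu_C$ is at most $\omega^5$. Now use $2\Phi(X,Z)\le\Phi(X)+\Phi(Z)$ and pass to $\mu^*$. The last claim is the case $Z=Z'=0$. □

So far the players agree only on the few entries they share. We now show that each action determines a whole matrix, and that these matrices agree as well. For a fixed level $\ell$, write "$U\approx U'$ on $E$" for $\mathbb E[\mathbf 1_E\|U-U'\|^2]\lesssim\gamma_\ell$, omitting $E$ if it is the sure event.

**Theorem 3.3.** *For every level $\ell$, there are matrices $Y_\ell(a)$ and $Y'_\ell(b)$, computable from $\mu$ in polynomial time, with $Y_\ell\approx Y'_\ell$. For every entry $f$, we have $X_\ell(f)\approx Y'_\ell(f)$ on the event that $f$ is in player 1's view, and $X'_\ell(f)\approx Y'_\ell(f)$ on the event that it is in player 2's view.*

**Proof.** We omit the subscript $\ell$. By Theorem 3.2, $X(f)\approx X'(f)$ when $f$ is in both views.

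We repeatedly use the following *transfer rule*. Suppose that $U$, $U'$ and $E$ are determined by one player's action and the opponent's seed. Then it suffices to prove $U\approx U'$ on $E$ when the opponent's position has one chosen value. Indeed, that position is uniform, independent of these data, and takes $q\lesssim1$ values.

*Lists.* Fix a line $\lambda$. Among player 2's questions with position on $\lambda$, choose $Q'$ minimizing the conditional mean of $\Phi(X-X')$ under $\mu_C$. Given $Q'$, choose player 1's question $Q$ in the same way. The conditional means given $Q'$, and given $(Q,Q')$, are both $\lesssim\gamma_\ell$.

The law $\mu_C(\cdot\mid Q,Q')$ is $T$-sparse. Let $\mathcal P_\lambda$ consist of the means of $X[\lambda]$ in its components. Within a component, $X[\lambda]$ and $X'[\lambda]$ are independent. Jensen's inequality and Theorem 3.1(3) therefore give
$$\mathbb E\big[\operatorname{dist}(X'[\lambda],\mathcal P_\lambda)^2\mid Q'\big]\lesssim\gamma_\ell .$$
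Conditioning on $Q'$ does not change the law of $a$. Hence $\operatorname{dist}(X[\lambda],\mathcal P_\lambda)\approx0$ when player 1 holds $\lambda$. By transfer, the same is true of $X'[\lambda]$ when player 2 holds $\lambda$.

*Decoding.* Let $D_{\lambda,y}$ be the maps of Theorem 2.3 for $\mathcal P_\lambda$, and let $y,y'$ be the players' seeds. For a row $\lambda$ and a column $\kappa$, put
$$A_\lambda(a)=D_{\lambda,y}(h_y(X[\lambda])),\qquad A'_\kappa(b)=D_{\kappa,y'}(h_{y'}(X'[\kappa])).$$
If player 2 holds $\lambda$, the entries listed in $h_y(X[\lambda])$ are in both views. Moreover, $y$ is independent of $b$. So Theorem 2.3 gives the first of the following relations, and the second is symmetric:

$$
\begin{aligned}
A_\lambda&\approx X'[\lambda]&&\text{when player 2 holds }\lambda,\\
A'_\kappa&\approx X[\kappa]&&\text{when player 1 holds }\kappa.
\end{aligned}\tag{4}
$$

Let $Y$ have the rows $A_\lambda$, and let $Y'$ have the columns $A'_\kappa$, for the lines indexed by $e_1,\dots,e_m$.

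*The matrices agree.* For fixed $y'$, the matrix $Y'$ is an $N^{O(1)}$-Lipschitz function of the rows $X'[\lambda]$ named by $y'$. Substituting $A_\lambda$ for these rows gives a matrix $\tilde Y(a,y')$, and $\tilde Y\approx Y'$ by (4).

Fix a coordinate $\iota$. When both positions are $\iota$, (4) gives $Y'(\iota)\approx X(\iota)\approx X'(\iota)$. By transfer, $Y'(\iota)\approx X'(\iota)$ whenever player 2's position is $\iota$. On that event,
$$Y(\iota)\approx X'(\iota)\approx Y'(\iota)\approx\tilde Y(\iota).$$
The two ends depend only on $(a,y')$, so transfer removes the event. Summing over $\iota$ gives $Y\approx\tilde Y\approx Y'$.

*The reports agree with them.* Let $f=(e_i,\beta)$ be in player 1's view. When player 2's position is $f$, (4) gives $X(f)\approx X'(f)\approx Y(f)$, and transfer removes this condition. By linearity, $X$ agrees with $Y$ on every entry of every column that player 1 holds.

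Next, let $f$ be any entry in player 2's view. Taking player 1's position to be $f$ and transferring gives $X'(f)\approx Y'(f)$. Finally, for any $f$ in player 1's view, take player 2's position to be $f$ and transfer, to get $X(f)\approx Y(f)\approx Y'(f)$. □

## 4. Sparsity fails

Call the sound channel $C$ *revealing* if $\|v(Y'_\ell(b))\|<1$ for some level $\ell$ and some action $b$ that follows $C$. We show that a channel which is not revealing splits into many small channels. A sparse distribution cannot sustain $L$ such splittings.

### 4.1. Unpredictable forecasts

Disagreement on earlier levels is much smaller than the drift on level $\ell$. The players can therefore use the earlier levels to coordinate a deviation, which forces the drift to average out.

**Theorem 4.1.** *For every level $\ell$ and every $N^{O(1)}$-Lipschitz map $w:(\mathbb R^N)^{\ell-1}\to[-1,1]^N$,*
$$\mathbb E\langle w(Y'_{<\ell}),v(Y'_\ell)\rangle\le O(1/N).$$

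**Proof.** Apply (3) with $Z=Bw(Y_{<\ell})$ and $Z'=Bw(Y'_{<\ell})$. By Theorem 3.3, its right-hand side is $\lesssim\gamma_\ell/R$. By Theorems 3.2 and 2.2(2),
$$\mathbb E\langle V_\ell,X_\ell\rangle\le\mathbb E\langle V_\ell,X'_\ell\rangle+o(1)\le O(N).$$
Dividing (3) by $\gamma_\ell B$ gives $\mathbb E\langle V_\ell,w(Y_{<\ell})\rangle\le O(1/N)$. The left-hand side equals
$$\sum_\iota\mathbb E\big[w_\iota(Y_{<\ell})\,v_\iota(X'_\ell)\ \big|\ \text{both positions are }\iota\big].$$

Write $\varphi_\iota(Y)=w_\iota(Y_{<\ell})v_\iota(Y_\ell)$. By Theorem 3.3, we may replace the integrand by $\varphi_\iota(Y)$ at a cost $\lesssim R^{-1/2}$. This depends only on $a$, so the condition on player 2's position can be dropped. At the same cost we replace it by $\varphi_\iota(Y')$, which depends only on $b$, and drop the other condition. □

A drift that is always large but averages to zero must be unpredictable. Each level thus contributes a constant amount of entropy to the labels.

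**Theorem 4.2.** *Suppose that $C$ is not revealing. Let $j$ be a uniform port independent of $b$, and put $c^*_\ell=\operatorname{cell}(j,Y'_\ell)$. Then $\mathrm{Ent}(c^*\mid j)\ge H/120$.*

**Proof.** Fix $\ell$. Take a grid of mesh $N^{-7}$ with an independent uniform shift, and let $\mathcal G$ consist of the shift and the grid cell containing $Y'_{<\ell}$. Assign to each shift and cell the vector of signs of $\mathbb E[v(Y'_\ell)\mid\mathcal G]$, or zero if the cell has probability zero. Let $w(x)$ be the average, over shifts, of the vector assigned to the cell of $x$. Two points at distance $d$ are separated with probability at most $HN^8d$, so $w$ is $N^{O(1)}$-Lipschitz. Theorem 4.1 gives
$$\mathbb E\,\big\|\mathbb E[v(Y'_\ell)\mid\mathcal G]\big\|_1=O(1/N).$$

Draw two copies $Y^1,Y^2$ of $Y'_\ell$, independent given $\mathcal G$. Since $C$ is not revealing, there is a first coordinate $\iota$ with $|v_\iota(Y^1)|=1$. The product $v_\iota(Y^1)v_\iota(Y^2)$ is at least $-1$ and has mean $O(1/N)$. So it is at most $1/2$ with probability at least $1/4$, and in that case $\|Y^1-Y^2\|\ge1/(2N^3)$.

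Applying (1) twice, the values at the entry of $j$ then differ by at least $1/(8N^4)$ with probability at least $(3/16)^2$. Hence the two copies of $c^*_\ell$ differ with probability at least $9/1024$. The entropy of a distribution is at least the probability that two independent samples differ, so
$$\mathrm{Ent}(c^*_\ell\mid j,\mathcal G)\ge9/1024 .$$

Because the offset $o$ is uniform, the numbers rounded in $c^*$ are all more than $1/N$ away from an integer, except with probability $3H/N$. Outside this event, $(j,\mathcal G)$ determines $c^*_{<\ell}$. There are at most $N^{8H}$ labels, so Fano's inequality gives $\mathrm{Ent}(c^*_{<\ell}\mid j,\mathcal G)=o(1)$. Therefore
$$\mathrm{Ent}(c^*_\ell\mid j,c^*_{<\ell})\ge\mathrm{Ent}(c^*_\ell\mid j,\mathcal G)-\mathrm{Ent}(c^*_{<\ell}\mid j,\mathcal G)\ge1/120 .$$
Sum over $\ell$. □

A *child* of $C$ extends it by one port–label pair. A child $C'$ is *light* if $\mu(C')\le\exp(-H/240)\,\mu(C)$.

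**Theorem 4.3.** *If $C$ is sound and not revealing, its light children have total mass at least $2\mu(C)/R$.*

**Proof.** At most $\exp(H/240)$ children are not light. Let $\pi$ be the probability that the pair $(j,c^*)$ of Theorem 4.2 gives a light child. Then
$$H/120\le\ln2+H/240+8\pi H\ln N,$$
so $\pi=\Omega(1/k)$.

We compare this with actual play under $\mu_C$. Call $a$ *clear* if all numbers rounded in its signature are more than $1/(2N)$ away from an integer. By Theorem 3.1(1), player 1's port is uniform and independent of $b$, up to distance $\lesssim1/R$. By Theorem 3.3, each $X_\ell$ is within $N^{-7}$ of $Y'_\ell$ at the entry of this port, except with probability $\lesssim1/R$. Thus $a$ is clear except with probability $O(H/N)$, and the law of $(j,\operatorname{sig})$ is within $O(H/N)$ of that of $(j,c^*)$.

Now condition on $j=j'$. By Theorem 3.1(1), this event has probability at least $1/(2J)$, and conditioning changes the law of $a$ by $\lesssim1/R$. The entry of the port is now in both views. Since $a$ is almost always clear, Theorem 3.2 gives $\operatorname{sig}=\operatorname{sig}'$ except with probability $O(H/N)$. By Theorem 3.1(2), both labels equal this common signature, except with probability $O(H/N)$.

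The light children therefore have mass at least $\mu(C)(\pi-O(H/N))/(2J)\ge2\mu(C)/R$. □

### 4.2. The lower bound

**Theorem 4.4.** *Assume ETH for PPAD and let $0<\delta<1$. No algorithm running in time $n^{(\log n)^{1-\delta}}$ computes a $2^{(\log1/\varepsilon)^{2-\delta}}$-sparse $\varepsilon$-correlated equilibrium for all two-player games with at most $n$ actions per player and all $\varepsilon$ with $2^{-\sqrt{\log n}}\le\varepsilon\le1/\log n$.*

**Proof.** We first show that every $T$-sparse $\varepsilon$-correlated equilibrium $\mu=\sum_tw_t\,x_t\otimes y_t$ of our game has a sound revealing channel. Suppose not. Write $x_t(C)$ and $y_t(C)$ for the probabilities of following $C$, and define
$$\Psi(C)=\sum_t\sqrt{w_t\,x_t(C)\,y_t(C)} .$$
Then $\Psi(C)^2\ge\mu(C)$, and $\Psi^2\le T$ for the empty channel. By the Cauchy–Schwarz inequality, the values of $\Psi$ on the children of $C$ sum to at most $\Psi(C)$. Their regrets sum to $e(C)$.

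Let $C$ be sound. By Theorem 4.3 and averaging, it has a light child $C'$ of positive mass with
$$\frac{\Psi(C')}{\Psi(C)}+\frac{e(C')}{e(C)}\le R\,\frac{\mu(C')}{\mu(C)},$$
where $0/0=0$. Since $H\ge k^3$, it follows that
$$\frac{e(C')}{\mu(C')}\le R\,\frac{e(C)}{\mu(C)},\qquad\frac{\Psi(C')^2}{\mu(C')}\le R^2\exp(-H/240)\frac{\Psi(C)^2}{\mu(C)}\le2^{-H/240}\frac{\Psi(C)^2}{\mu(C)} .$$

Start from the empty channel and take $L$ such steps. Each channel we leave is sound, because $2\varepsilon R^L\le\omega^5$. The last channel satisfies
$$1\le\Psi^2/\mu\le T\,2^{-LH/240}<1,$$
a contradiction.

Now suppose that the algorithm in the statement exists. Choose $\nu\ge3$ with $(\nu+4)(2-\delta)<2\nu$. By (2), our $\varepsilon$ lies in the stated range and $2^{(\log1/\varepsilon)^{2-\delta}}\le T$. Hence Algorithm 4.1 is correct.

> **Algorithm 4.1:** Solving End-of-Line from a sparse equilibrium.
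>
> **Input:** circuits $S,P$;
> Construct $v$ and the game of Section 3.1;
> Compute a $T$-sparse $\varepsilon$-correlated equilibrium;
> For every sound channel, level $\ell$ and action $b$ following the channel, compute $Y'_\ell(b)$;
> Choose one of these matrices with $\|v(Y'_\ell(b))\|<1$;
> **return** the solution given by Theorem 2.2

Its running time is $2^{O((\log n)^{2-\delta})}$. By (2), this is at most $2^{N_0^{1-\delta/3}}$, contrary to ETH for PPAD. □

**Corollary 4.5.** *Assume ETH for PPAD and let $K,\eta>0$. No dynamics that plays $T$ rounds in time $\mathrm{poly}(n,T)$ guarantees both players, in every two-player game with at most $n$ actions each, swap regret*
$$O\big((\log n)^K\;T\;2^{-(\log T)^{1/2+\eta}}\big).$$
*In particular, none guarantees swap regret $\mathrm{polylog}(n)\,T^{1-c}$ with $c>0$. This holds even if the players know the game and are controlled by one algorithm.*

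**Proof.** Choose $\delta$ with $(2-\delta)(1/2+\eta)>1$. Given $\varepsilon$ as in Theorem 4.4, run the dynamics for $\lfloor2^{(\log1/\varepsilon)^{2-\delta}}\rfloor\le n$ rounds. Since $\log n\le1/\varepsilon$, the average swap regret is at most $\varepsilon$ for large $n$. The average play is then an equilibrium of the kind excluded by Theorem 4.4, computed in polynomial time. □

## 5. Conclusion

We have shown that, under ETH for PPAD, self-play does not give correlated equilibrium the polynomial rate that coarse correlated equilibrium enjoys. The obstacle is computational, since every game has a $1$-sparse equilibrium, and it is already present with two players.

A gap remains between our lower bound, which is nearly $(1/\varepsilon)^{\log(1/\varepsilon)}$, and the upper bound $(\log n/\varepsilon)^{O(1/\varepsilon)}$. In our game both levels and stages cost accuracy, and the exponent comes from their product. An exponential lower bound would require a way of forcing new shared randomness at a much smaller cost in accuracy. Our hard instances also have $\varepsilon$ below every inverse power of $\log n$, so the case of constant $\varepsilon$ is not covered.

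Finally, comparing rows with columns uses about $\sqrt N$ numbers per action. To exclude polynomial-time dynamics we only need End-of-Line to require time $2^{N_0^{1/2+c}}$ for some $c>0$, but the argument does not reach below this exponent. Does the same conclusion follow from the assumption that PPAD has no quasi-polynomial algorithms?

## References

[1] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986).

[2] A. Ambainis, Communication complexity in a 3-computer model, Algorithmica 16 (1996).

[3] I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, T. Sandholm, Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games, in: NeurIPS, 2022.

[4] I. Anagnostides, A. Kalavasis, T. Sandholm, Computational lower bounds for regret minimization in normal-form games, arXiv:2411.01721, 2024.

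[5] I. Anagnostides, A. Kalavasis, T. Sandholm, M. Zampetakis, On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games, in: ITCS, 2024.

[6] R. Aumann, Subjectivity and correlation in randomized strategies, J. Math. Econ. 1 (1974).

[7] R. Aumann, Agreeing to disagree, Ann. Stat. 4 (1976).

[8] Y. Babichenko, C. Papadimitriou, A. Rubinstein, Can almost everybody be almost happy?, in: ITCS, 2016.

[9] A. Blum, Y. Mansour, From external to internal regret, J. Mach. Learn. Res. 8 (2007).

[10] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[11] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, From external to swap regret 2.0: an efficient reduction for large action spaces, in: STOC, 2024.

[12] C. Daskalakis, P. Goldberg, C. Papadimitriou, The complexity of computing a Nash equilibrium, SIAM J. Comput. 39 (2009).

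[13] D. J. Foster, N. Golowich, S. Kakade, Hardness of independent learning and sparse equilibrium computation in Markov games, in: ICML, 2023.

[14] D. P. Foster, R. Vohra, Calibrated learning and correlated equilibrium, Games Econ. Behav. 21 (1997).

[15] S. Hart, A. Mas-Colell, A simple adaptive procedure leading to correlated equilibrium, Econometrica 68 (2000).

[16] M. Hirsch, C. Papadimitriou, S. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complex. 5 (1989).

[17] A. McLennan, R. Tourky, From imitation games to Kakutani, manuscript, 2005.

[18] N. Nisan, A. Wigderson, Hardness vs randomness, J. Comput. Syst. Sci. 49 (1994).

[19] B. Peng, A. Rubinstein, Fast swap regret minimization and applications to approximate correlated equilibria, in: STOC, 2024.

[20] B. Peng, A. Rubinstein, The complexity of approximate (coarse) correlated equilibrium for incomplete information games, arXiv:2406.02357, 2024.

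[21] T. Roughgarden, O. Weinstein, On the communication complexity of approximate fixed points, in: FOCS, 2016.

[22] A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, in: FOCS, 2016.

[23] A. Ta-Shma, C. Umans, D. Zuckerman, Lossless condensers, unbalanced expanders, and extractors, Combinatorica 27 (2007).

[24] L. Trevisan, Extractors and pseudorandom generators, J. ACM 48 (2001).

[25] On the computation of sparse equilibria in normal-form games, preprint, arXiv:2612.12219, 2026.
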